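# The Euler and Hamiltonian inclusions of stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive first-order necessary conditions for the generalized problem of Bolza over Itô processes. The Lagrangian may be nonsmooth, nonconvex and extended-valued, and the noise may be degenerate. We assume that the epigraph of the Lagrangian is globally Lipschitz in the state, and that the terminal state enters through the mean of a Lipschitz function. The adjoint process is defined on an extension of the probability space and contains a martingale $N$ orthogonal to the noise. It satisfies an Euler inclusion with a partial convex hull, in which the variance of the diffusion costate is bounded by the growth rate of $\langle N\rangle$. For Lagrangians convex in the velocities and normal multipliers, this is equivalent to a Hamiltonian inclusion of the same form. For Lipschitz systems with an uncontrolled diffusion coefficient it yields a maximum principle. Examples show that the variance bound cannot be reduced by any constant factor, and that $N$ may have to jump. In particular, the literal stochastic versions of Clarke's Hamiltonian inclusion and nonsmooth maximum principle are false, even if the probability space is extended.

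**Keywords:** Lagrangian; Hamiltonian; Dualization; Stochastic maximum principle; Orthogonal martingale

## 1. Introduction

The necessary conditions of nonsmooth optimal control come in a Lagrangian and a Hamiltonian form. For a minimizer $\bar x$ of a deterministic problem of Bolza with Lagrangian $L$ and Hamiltonian $H$, Clarke [8] introduced the Euler inclusion
$$(\dot p,p)\in\operatorname{co}\partial L(\bar x,\dot{\bar x})\tag{1}$$
and the Hamiltonian inclusion
$$(-\dot p,\dot{\bar x})\in\operatorname{co}\partial H(\bar x,p).\tag{2}$$
It was later found that the convex hull is needed only in the component that carries $\dot p$ (see [13,17,21]). For $L$ convex in the velocity and suitably continuous in the state, Rockafellar [19] proved that the two refined conditions coincide:
$$\dot p\in\operatorname{co}\{q:(q,p)\in\partial L(\bar x,\dot{\bar x})\}=\operatorname{co}\{q:(-q,\dot{\bar x})\in\partial H(\bar x,p)\}.\tag{3}$$
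Ioffe [13] obtained one of the inclusions, and Bessis, Ledyaev and Vinter [3] the equality, under weaker hypotheses. A single self-dual condition therefore lies behind both (1) and (2).

We ask what this condition becomes in the presence of noise. The problem, whose fully convex form is due to Bismut [4], is
$$\text{(P)}\qquad\begin{aligned}&\text{Minimize }\ l\big(x_0,Eg(x_1)\big)+E\int_0^1L(t,x_t,w_t)\,dt\\&\text{over processes } dx_t=v_t\,dt+\sigma_t\,dW_t,\qquad w_t:=(v_t,\sigma_t).\end{aligned}$$
Both $L$ and $l$ may take the value $+\infty$, so (P) includes stochastic differential inclusions and constraints on expectations. The Hamiltonian is
$$H(t,x,p,z):=\sup_{v,\sigma}\{\langle p,v\rangle+\langle z,\sigma\rangle-L(t,x,v,\sigma)\}.$$
For smooth data the adjoint process satisfies $dp=q\,dt+Z\,dW$ with $(q,p,Z)=\nabla L$. The literal counterparts of (1)–(3) are thus
$$(q_t,p_t,Z_t)\in\operatorname{co}\partial L(t,\bar x_t,\bar w_t),\tag{4}$$
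$$(-q_t,\bar w_t)\in\operatorname{co}\partial H(t,\bar x_t,p_t,Z_t),\tag{5}$$
$$q_t\in\operatorname{co}\{q:(q,p_t,Z_t)\in\partial L(t,\bar x_t,\bar w_t)\}.\tag{6}$$

The closest earlier work on nonsmooth stochastic problems concerns the maximum principle. Mezerdi [16] treated a Lipschitz drift, using stable convergence to construct an adjoint process on an extended space; see also Hafayed [12]. Bahlali, Mezerdi and Ouknine [2] treated Lipschitz coefficients when the noise is nondegenerate, so that the state avoids the set where derivatives fail to exist. For degenerate noise, Bahlali, Djehiche and Mezerdi [1] used distributional derivatives and the Bouleau–Hirsch flow property, which concerns almost every initial state. Menoukeu-Pamen and Tangpi [15] treated measurable drifts with nondegenerate additive noise. We know of no earlier counterpart of (3).

We show that (4) is a necessary condition, but that (5) and (6) are not. The valid replacement involves an adjoint process
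$$dp_t=q_t\,dt+Z_t\,dW_t+dN_t\tag{7}$$
on an extended space, where $N$ is a martingale orthogonal to $W$. Put $\Gamma_t:=d\langle N\rangle_t/dt$. In the normal case the condition is
$$(q_t,Z_t)\in\operatorname{co}_{\Gamma_t}\{(q,z):(q,p_t,z)\in\partial L(t,\bar x_t,\bar w_t)\}.\tag{8}$$
Here $\operatorname{co}_\Gamma$ admits only those convex combinations in which the covariance of $z$ is at most $\Gamma$. So $q$ is averaged freely, $p$ is not averaged, and averaging in $z$ is limited by the quadratic variation of $N$. If $L$ is convex in $w$, then (8) is equivalent to
$$(q_t,Z_t)\in\operatorname{co}_{\Gamma_t}\{(q,z):(-q,\bar w_t)\in\partial H(t,\bar x_t,p_t,z)\}.\tag{9}$$

These results require global Lipschitz dependence on the state, but no smoothness or nondegeneracy. They give a nonsmooth maximum principle for systems whose diffusion coefficient is Lipschitz and independent of the control. Two examples show that the new features are needed. In the first, $\Gamma_t$ cannot be replaced by $\theta\Gamma_t$, where $\theta<1$ is prescribed. In the second the noise is additive, and yet $p$ must jump. We do not treat almost sure terminal constraints, or second-order conditions of Peng's type [18].

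The proof of (8) starts from Clarke's idea of decoupling the state from the velocity [9] and the variational principle of Borwein and Preiss [5]. As in [16], the limit is taken by stable convergence. The appearance of additional noise in weak limits is familiar from relaxed control and from weak solutions of backward equations [6,11]. The new point is that this noise bounds the convexification of the subdifferential. The passage from (8) to (9) uses the finite-dimensional theorem of [3,19].

We now fix notation. The space $(\Omega,\mathcal F,P)$ carries a $d$-dimensional Brownian motion $W$ with augmented natural filtration $(\mathcal F_t)$, and $\mathcal F=\mathcal F_1$. The variable $\omega$ is usually suppressed. We write $\mathbb L^2$ for spaces of progressive square integrable processes and $\|\cdot\|$ for Hilbert norms. The abbreviation "a.e." refers to the product of Lebesgue measure and the probability. Matrices carry the Euclidean inner product, and $\bar B$ is the closed unit ball. The set of cluster points of a sequence $\{a^i\}$ is $\operatorname{Ls}a^i$.

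A vector $\zeta$ is a proximal normal to a closed set $C$ at $x\in C$ if $\langle\zeta,x'-x\rangle\le K|x'-x|^2$ for some $K$ and all $x'\in C$. Limits of proximal normals at points converging to $x$ form the cone $N_C(x)$. For a lower semi-continuous $f$ and $\lambda\in\{0,1\}$ we put
$$\partial^\lambda f(x):=\{\zeta:(\zeta,-\lambda)\in N_{\operatorname{epi}f}(x,f(x))\}.$$
Then $\partial f:=\partial^1f$ is the limiting subdifferential and $\partial^0f$ the asymptotic one [20, Theorem 8.9]. The proximal subdifferential is denoted by $\partial_Pf$. Subdifferentials of $L$ and $H$ are taken with $(t,\omega)$ fixed.

Section 2 introduces the hulls $\operatorname{co}_\Gamma$ and proves a closure property of adjoint processes. Section 3 contains the main statements, and Section 4 their proofs.

## 2. Adjoint processes and variance-constrained hulls

**Definition 2.1.** An *extension* is a filtered probability space $(\Omega\times\Omega',\mathcal G,(\mathcal G_t),Q)$, satisfying the usual conditions, such that $Q$ has marginal $P$, $\mathcal F_t\subseteq\mathcal G_t$, and $W$ is a $(\mathcal G_t)$-Brownian motion.

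An *adjoint process* is an adapted càdlàg $\mathbb R^n$-valued process of the form (7) on an extension. Here $p_0$ is square integrable, $q,Z\in\mathbb L^2$, and $N$ is a square integrable martingale with $N_0=0$ and $\langle N,W\rangle=0$. We write $\Gamma_t$ for the a.e. derivative of the matrix-valued predictable bracket $\langle N\rangle_t$.

An adjoint process is *ordinary* if it is defined on $\Omega$ and adapted to $(\mathcal F_t)$. In that case $p_0$ is deterministic, $N=0$ and $p$ is continuous.

**Definition 2.2.** Let $S\subseteq\mathbb R^n\times\mathbb R^{n\times d}$, and let $\Gamma$ be a positive semidefinite $n\times n$ matrix. Then $\operatorname{co}_\Gamma S$ is the set of finite convex combinations $(q,Z)=\sum_j\alpha_j(q_j,z_j)$ of points of $S$ such that
$$\sum_j\alpha_j(z_j-Z)(z_j-Z)^T\le\Gamma .$$

**Remark 2.1.** The set $\operatorname{co}_0S$ is the convexification of $S$ in $q$ alone. The sets $\operatorname{co}_\Gamma S$ increase with $\Gamma$, and their union is $\operatorname{co}S$. Splitting a point into points with the same $z$ does not alter the covariance, so
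$$\operatorname{co}_\Gamma S=\operatorname{co}_\Gamma(\operatorname{co}_0S).\tag{10}$$

These hulls describe what remains of a pointwise relation between $q$, $p$ and $Z$ after a passage to the limit.

**Proposition 2.1.** *Let $dp^i=q^i\,dt+Z^i\,dW$ be ordinary adjoint processes. Suppose that $p^i_0\to a$, that $\{(q^i,Z^i)\}$ is bounded in $\mathbb L^2$, and that $\{|p^i|^2\}$ is uniformly integrable on $[0,1]\times\Omega$.*

*Then there is an adjoint process $p$, on an extension with $\Omega'$ Polish and $Q=P(d\omega)Q_\omega(d\omega')$, such that $Ep_0=a$, $p_1\in\operatorname{Ls}p^i_1$ a.s., and*
$$(q_t,Z_t)\in\operatorname{co}_{\Gamma_t}\{(q,z):(q,p_t,z)\in\operatorname{Ls}(q^i_t,p^i_t,Z^i_t)\}\quad\text{a.e.}$$

As an illustration, take $n=d=1$, let $Z^i_t=\pm1$ be a square wave of frequency $i$, and let $q^i=|Z^i|$. The integrals $\int Z^idW$ converge in law, jointly with $W$, to a Brownian motion independent of $W$. In the limit $q=1$, $Z=0$ and $\Gamma=1$. The relation $q=|Z|$ is lost, but $(q,Z)$ belongs to $\operatorname{co}_1\{(|z|,z):z\in\mathbb R\}$.

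**Proof.** *Step 1: the extension.* Let $\mathcal M$ be the set of probability measures $m=dt\,\nu_t(dq,dz)$ on $[0,1]\times\mathbb R^n\times\mathbb R^{n\times d}$, with the narrow topology. Put
$$\Omega':=L^2(0,1;\mathbb R^n)\times\mathcal M\times\mathbb R^n,$$
and write its points as $(\pi,m,\xi)$. Consider the $\Omega'$-valued random variables
$$Y^i:=\big(p^i,\ dt\,\delta_{(q^i_t,Z^i_t)},\ p^i_1\big).$$
Their laws are tight. For the last two components this follows from the bounds in mean square. For the first, the estimate $E|p^i_t-p^i_s|^2\le2E\int_s^t(|q^i|^2+|Z^i|^2)$ gives
$$\sup_iE\iint|p^i_t-p^i_s|^2\,|t-s|^{-3/2}\,ds\,dt<\infty,$$
and $H^{1/4}(0,1)$ is compactly embedded in $L^2(0,1)$.

Prokhorov's theorem for Young measures [7,14] now provides a subsequence and a probability $Q=P(d\omega)Q_\omega(d\omega')$ such that $E\varphi(\cdot,Y^i)\to E_Q\varphi$ for every bounded $\varphi$ that is measurable in $\omega$ and continuous in $\omega'$.

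For $s<1$, let $\mathcal B_s$ be generated by the restriction of $(\pi,m)$ to the time interval $[0,s]$. Let $\mathcal B_1$ be the Borel $\sigma$-field of $\Omega'$, and $(\mathcal G_s)$ the usual augmentation of $(\mathcal F_s\otimes\mathcal B_s)$. Differentiating from the left, we choose predictable versions of $\pi_t$ and $\nu_t$.

For $s<1$, call $h=1_A\varphi$ an *$s$-test* if $A\in\mathcal F_s$ and $\varphi\ge0$ is a bounded continuous function of the restriction of $(\pi,m)$ to $[0,s]$. Then $h^i:=h(\cdot,Y^i)$ is $\mathcal F_s$-measurable. A finite signed measure on $\mathcal F_s\otimes\mathcal B_s$ is zero, or nonnegative, as soon as it is so on all $s$-tests.

Let $f(t,\omega,q,p,z,\xi)$ be measurable in $(t,\omega)$ and continuous in the other variables, and put $f^i_t:=f(t,q^i_t,p^i_t,Z^i_t,p^i_1)$. If $\{f^i\}$ is uniformly integrable, then
$$E\Big[h^i\int_0^1f^i_t\,dt\Big]\to E_Q\Big[h\int_0^1\!\!\int f(t,q,\pi_t,z,\xi)\,\nu_t(dq,dz)\,dt\Big].\tag{11}$$
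Indeed, for bounded $f$ the double integral is continuous on $\Omega'$, because the time marginal of $m$ is fixed and convergence of $\pi$ is strong. The general case follows by truncation. Truncation also shows that, for any $f\ge0$, the right side of (11) is at most the lower limit of the left side. In particular $\pi$, $m$ and $\xi$ have finite second moments under $Q$. Let $(q_t,Z_t)$ be the barycentre of $\nu_t$.

*Step 2: the adjoint process.* The increments of $W$ after time $s$ are independent of each $h^i$. In the limit they are independent of $\mathcal F_s\otimes\mathcal B_s$. Hence $W$ is a $(\mathcal G_t)$-Brownian motion. Define
$$M_t:=E_Q\Big[\xi-\int_0^1q_r\,dr\ \Big|\ \mathcal G_t\Big],\qquad p_t:=M_t+\int_0^tq_r\,dr,$$
with $M$ càdlàg. Then $p_1=\xi$, and $E_Qp_0=a$ by (11).

For an $s$-test $h$ and $s<t$ we have
$$\begin{aligned}&E_Q\Big[h\int_s^t\Big(\pi_r-\xi+\int_r^1q_{r'}\,dr'\Big)dr\Big]=0,\\&E_Q\Big[h\Big(M_1(W_t-W_s)^T-\int_s^tZ_r\,dr\Big)\Big]=0.\end{aligned}\tag{12}$$
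This is because the corresponding identities hold for each $p^i$, with integrands bounded in $L^{3/2}$, so that (11) applies.

The first identity says that $E_Q[h\int_s^t(\pi_r-p_{r-})\,dr]=0$. The integrand is predictable, so $\pi=p$ a.e. The second says that $N:=M-M_0-\int Z\,dW$ is orthogonal to $W$. Thus $p$ is an adjoint process.

*Step 3: the variance.* Fix $e\in\mathbb R^n$, an $s$-test $h$, and a nonnegative $\chi\in C^1_c(s,1)$. By Itô's formula,
$$E\Big[h^i\!\int\chi\,|(Z^i)^Te|^2dt\Big]=-E\Big[h^i\!\int\big(\dot\chi\langle e,p^i\rangle^2+2\chi\langle e,p^i\rangle\langle e,q^i\rangle\big)dt\Big].\tag{13}$$
The integrands on the right are uniformly integrable, by hypothesis and the Cauchy–Schwarz inequality. By (11), and Itô's formula for $p$, the right side converges to
$$E_Q\Big[h\int\chi\,\big(|Z^Te|^2dt+e^Td\langle N\rangle\,e\big)\Big].$$
On the left we use the inequality for nonnegative integrands. With $V_t:=\int(z-Z_t)(z-Z_t)^T\,d\nu_t$, the result is
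$$E_Q\Big[h\int\chi\,e^T\big(d\langle N\rangle_t-V_t\,dt\big)e\Big]\ge0.$$
The predictable finite variation process $e^T(\langle N\rangle-\int V\,dt)e$ therefore induces a nonnegative measure on the predictable sets over $(0,1)$. So it is nondecreasing there. Taking $e$ in a countable dense set and differentiating, we get $V_t\le\Gamma_t$ a.e.

*Step 4: the support.* Apply (11), with $h=1$, to
$$f_j:=\min\Big\{1,\ \inf_{i\ge j}|(q,p,z)-(q^i_t,p^i_t,Z^i_t)|+\inf_{i\ge j}|\xi-p^i_1|\Big\}.$$
The left side vanishes for $i\ge j$. Since $j$ is arbitrary, $p_1\in\operatorname{Ls}p^i_1$ a.s., and a.e. the measure $\nu_t$ is carried by
$$S_t:=\{(q,z):(q,p_t,z)\in\operatorname{Ls}(q^i_t,p^i_t,Z^i_t)\}.$$
In finite dimensions, the barycentre of a probability carried by a set belongs to the convex hull of that set. Apply this to the image of $\nu_t$ under $(q,z)\mapsto(q,z,zz^T)$. It gives $(q_t,Z_t)\in\operatorname{co}_{V_t}S_t\subseteq\operatorname{co}_{\Gamma_t}S_t$. □

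## 3. Main theorems

The data of (P) are functions $L(t,\omega,x,w)$ and $l(a,c)$ with values in $\mathbb R\cup\{+\infty\}$, and a function $g(\omega,x)$ with values in $\mathbb R^\kappa$. Here $x,a\in\mathbb R^n$, $w\in\mathbb R^n\times\mathbb R^{n\times d}$ and $c\in\mathbb R^\kappa$. We suppose that, for some constant $k$:

(H1) the multifunction $(t,\omega)\mapsto\operatorname{epi}L(t,\omega,\cdot,\cdot)$ is progressively measurable and has closed values;

(H2) $\operatorname{epi}L(t,x,\cdot)\subseteq\operatorname{epi}L(t,x',\cdot)+k|x-x'|\bar B$ for all $(t,\omega)$, $x$ and $x'$;

(H3) $l$ is lower semi-continuous, and $g$ is integrable in $\omega$ and $k$-Lipschitz in $x$.

A process is *admissible* if $x_0\in\mathbb R^n$, $w\in\mathbb L^2$, and $L(t,x_t,w_t)$ has integrable positive part. An admissible $\bar x$ of finite cost is a *local minimizer* if it minimizes the cost among admissible processes with $|x_0-\bar x_0|+\|w-\bar w\|$ sufficiently small.

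The first theorem involves no convexity.

**Theorem 3.1.** *Suppose that (H1)–(H3) hold and that $\bar x$ is a local minimizer for (P). Then there exist $\lambda\in\{0,1\}$ and $\mu\in\mathbb R^\kappa$, not both zero, and an adjoint process $p$, such that*

(a) *$(Ep_0,\mu)\in\partial^\lambda l(\bar x_0,Eg(\bar x_1))$, and $-p_1\in\partial\langle\mu,g\rangle(\bar x_1)$ a.s.;*

(b) *$(q_t,Z_t)\in\operatorname{co}_{\Gamma_t}\{(q,z):(q,p_t,z)\in\partial^\lambda L(t,\bar x_t,\bar w_t)\}$ a.e.*

*If there is a function $D(t,\omega,x)$ such that $L(t,x,v,\sigma)=+\infty$ unless $\sigma=D(t,x)$, then in addition*

(c) *a.e., for all $v$ with $L(t,\bar x_t,v,\bar\sigma_t)<+\infty$,*
$$\langle p_t,v-\bar v_t\rangle\le\lambda\,[L(t,\bar x_t,v,\bar\sigma_t)-L(t,\bar x_t,\bar w_t)].$$

When there is no terminal constraint, that is, when $\kappa=1$ and $l(a,c)=l_0(a)+c$, condition (a) forces $\lambda=\mu=1$. Then (b) is (8).

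On the original probability space we retain the fully convexified Euler inclusion, and sometimes more.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, and with the same $\lambda$ and $\mu$, there is an ordinary adjoint process such that $(p_0,\mu)\in\partial^\lambda l(\bar x_0,Eg(\bar x_1))$, $-p_1\in\operatorname{co}\partial\langle\mu,g\rangle(\bar x_1)$ a.s., and (4) holds a.e. with $\partial^\lambda L$ in place of $\partial L$.*

*Suppose also that $\lambda=1$ and that, a.e., all elements of $\partial L(t,\bar x_t,\bar w_t)$ have the same $p$-component. Then this process satisfies (6).*

The last hypothesis restricts the dependence of $L$ on the drift only. It holds, for example, if $L=L_0(t,x,v)+L_1(t,x,\sigma)$ with $L_0$ continuously differentiable in $(x,v)$.

Next we dualize condition (b).

**Theorem 3.3.** *Suppose that (H1) and (H2) hold, that $L$ is convex in $w$, and that $L(t,x,w)$ is finite. Then, for every $p\in\mathbb R^n$ and every $\Gamma\ge0$,*
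$$\operatorname{co}_\Gamma\{(q,z):(q,p,z)\in\partial L(t,x,w)\}=\operatorname{co}_\Gamma\{(q,z):(-q,w)\in\partial H(t,x,p,z)\}.$$
*Consequently, for such $L$, condition (b) of Theorem 3.1 is equivalent to the Hamiltonian inclusion (9) whenever $\lambda=1$ or $L$ is an indicator function.*

We turn to control systems:
$$\text{(C)}\qquad\begin{aligned}&\text{Minimize }\ l\big(x_0,Eg(x_1)\big)+E\int_0^1f(t,x_t,u_t)\,dt\\&\text{subject to }\ dx_t=b(t,x_t,u_t)\,dt+D(t,x_t)\,dW_t .\end{aligned}$$
Controls are progressive processes with values in a separable metric space $U$. Put
$$\mathcal H(t,x,u,p,z):=\langle p,b(t,x,u)\rangle+\langle z,D(t,x)\rangle-\lambda f(t,x,u).$$

**Theorem 3.4.** *Suppose that (H3) holds. Suppose that $b$, $D$ and $f$ are progressive in $(t,\omega)$, continuous in $u$, $k$-Lipschitz in $x$, and bounded by $k$ at $x=0$. Let $(\bar x,\bar u)$ be a minimizer for (C) of finite cost.*

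*Then there exist $\lambda\in\{0,1\}$ and $\mu\in\mathbb R^\kappa$, not both zero, and an adjoint process satisfying (a) and, a.e.,*
$$(q_t,Z_t)\in\operatorname{co}_{\Gamma_t}\{(q,z):-q\in\operatorname{co}\partial_x\mathcal H(t,\bar x_t,\bar u_t,p_t,z)\},\tag{14}$$
$$\mathcal H(t,\bar x_t,\bar u_t,p_t,Z_t)=\max_{u\in U}\mathcal H(t,\bar x_t,u,p_t,Z_t).\tag{15}$$

**Remark 3.1.** The literal counterpart of Clarke's adjoint inclusion would be
$$-q_t\in\operatorname{co}\partial_x\mathcal H(t,\bar x_t,\bar u_t,p_t,Z_t).\tag{16}$$
Condition (14) gives (16) up to an error of at most $\Delta_t\sqrt{\operatorname{tr}\Gamma_t}$, where $\Delta_t$ is the diameter of the generalized Jacobian of $D(t,\cdot)$ at $\bar x_t$.

Indeed, by [8, Theorem 2.6.6] we can write $-q_t=\sum_j\alpha_j(A_j^Tp_t+B_j^Tz_j-\lambda\phi_j)$, with $(A_j,B_j,\phi_j)$ in the generalized Jacobian of $(b,D,f)$. If $(A,B,\phi)$ is their mean, then
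$$-q_t=A^Tp_t+B^TZ_t-\lambda\phi+\sum_j\alpha_j(B_j-B)^T(z_j-Z_t).$$
In particular, (16) holds on the extension when $D$ is continuously differentiable in $x$.

The last two theorems show that neither the averaging in $z$ nor the extension can be avoided. Both concern problems (C) that satisfy the hypotheses of Theorem 3.4 and have the following special form:

- the data are deterministic, $f=0$, $U$ is compact and convex, and $b$ is affine in $u$;
- $\kappa=1$, and $l(a,c)=c$ if $a$ lies in a segment $C_0$, with $l=+\infty$ otherwise.

Such a problem is also an instance of (P), in which $L$ is the indicator function of $\{w\in b(t,x,U)\times\{D(t,x)\}\}$. This $L$ satisfies (H1) and (H2) and is convex in $w$. Necessarily $\lambda=\mu=1$, and (a) implies
$$Ep_0\in N_{C_0}(\bar x_0),\qquad-p_1\in\operatorname{co}\partial g(\bar x_1).\tag{17}$$

**Theorem 3.5.** *For each $\theta\in[0,1)$ there is a problem of this special form, with $n=4$ and $d=2$, and a minimizer for it, such that no adjoint process on any extension satisfies (17) together with any one of the following:*

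(i) *inclusion (8) or (9), with $\theta\Gamma_t$ in place of $\Gamma_t$;*

(ii) *the Hamiltonian inclusion (5);*

(iii) *the pair of conditions (15), (16).*

The case $\theta=0$ of (i) shows that (6) fails.

**Theorem 3.6.** *There is a problem of this special form, with $n=6$, $d=1$ and $D$ independent of $x$, and a minimizer for it, with the following property. Every adjoint process that satisfies (17), together with (5), or (8), or the pair (14), (15), almost surely jumps at $t=1/2$. In particular no such process is ordinary.*

## 4. Proofs of the main results

We use the variational principle of Borwein and Preiss [5] in the following form; see [10, Theorem 1.4.2].

**Proposition 4.1.** *Let $\Phi$ be a lower semi-continuous function from a Hilbert space to $[0,+\infty]$, and let $\Phi(\bar X)=\delta\in(0,\infty)$. Then there are points $X$ and $X^c$, with $\|X^c-\bar X\|<\delta^{1/4}$ and $\|X-X^c\|<\delta^{1/4}$, such that $X$ minimizes $\Phi+2\delta^{1/2}\|\cdot-X^c\|^2$.*

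**Proof of Theorem 3.1.** Subtracting an integrable process from $L$ and a constant from $l$, we may assume that $L(t,\bar x_t,\bar w_t)=0$ and $l(\bar x_0,Eg(\bar x_1))=0$.

*Step 1: decoupling.* Consider the Hilbert space of all $X=(a,c,\rho;\,\beta;\,y,w,r)$ with
$$(a,c,\rho)\in\mathbb R^n\times\mathbb R^\kappa\times\mathbb R,\qquad\beta\in L^2(\Omega;\mathbb R^n),\qquad(y,w,r)\in\mathbb L^2 .$$
Let $\mathcal S$ be the closed subset on which $(a,c,\rho)\in\operatorname{epi}l$ and $(y_t,w_t,r_t)\in\operatorname{epi}L(t,\cdot,\cdot)$ a.e. It contains
$$\bar X:=(\bar x_0,Eg(\bar x_1),0;\ \bar x_1;\ \bar x,\bar w,0).$$
With $X$ we associate the process $x_t:=a+\int_0^tv\,ds+\int_0^t\sigma\,dW$. For $\delta>0$ put
$$\Psi(X):=\Big(\rho+E\!\int_0^1r\,dt+\delta,\ \ Eg(\beta)-c,\ \ x-y,\ \ x_1-\beta\Big).$$
This is a Lipschitz map into $\mathbb R\times\mathbb R^\kappa\times\mathbb L^2\times L^2(\Omega;\mathbb R^n)$. For $X\in\mathcal S$, let $\Phi(X)$ be the distance from $\Psi(X)$ to the half-line $(-\infty,0]\times\{0\}$. Off $\mathcal S$, let $\Phi=+\infty$. Then $\Phi(\bar X)=\delta$.

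Take $X$ and $X^c$ from Proposition 4.1. Put $\eta:=2\delta^{1/2}$ and $e=(e^0;e^1;e^2):=2\eta(X-X^c)$. As $\delta\to0$ we have $X\to\bar X$ and $e\to0$.

If $\Phi(X)=0$, then $x$ is admissible and has cost at most $-\delta$. For small $\delta$ this contradicts local optimality, so $\Phi(X)>0$. Let $\mathbf n=(\lambda,\mu,q,\gamma)$ be the unit vector pointing to $\Psi(X)$ from its projection on the half-line. Then $\lambda\ge0$ and
$$\lambda^2+|\mu|^2+\|q\|^2+\|\gamma\|^2=1.\tag{18}$$
Let $\Delta$ denote increments from $X$ to another point $X'\in\mathcal S$. By concavity of the square root,
$$\Phi(X')\le\|\Phi(X)\mathbf n+\Delta\Psi\|\le\Phi(X)+\langle\mathbf n,\Delta\Psi\rangle+\frac{\|\Delta\Psi\|^2}{2\Phi(X)}.$$

Define the ordinary adjoint process $p_t:=-E[\gamma+\int_t^1q\,ds\mid\mathcal F_t]$. By martingale representation, $dp=q\,dt+Z\,dW$, and $p_1=-\gamma$. Itô's product rule gives
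$$E\!\int\langle q,\Delta x\rangle dt+E\langle\gamma,\Delta x_1\rangle=-\langle p_0,\Delta a\rangle-E\!\int\big(\langle p,\Delta v\rangle+\langle Z,\Delta\sigma\rangle\big)dt.$$
Combining these relations with the minimality of $X$, we find that, for all $X'\in\mathcal S$,
$$\begin{aligned}&\big\langle(p_0,\mu,-\lambda)-e^0,\ \Delta(a,c,\rho)\big\rangle+E\big[\langle\gamma-e^1,\Delta\beta\rangle-\langle\mu,g(\beta')-g(\beta)\rangle\big]\\&\quad+E\!\int\big\langle(q,p,Z,-\lambda)-e^2,\ \Delta(y,v,\sigma,r)\big\rangle dt\ \le\ \frac{\|\Delta\Psi\|^2}{2\Phi(X)}+\eta\|\Delta X\|^2 .\end{aligned}\tag{19}$$

*Step 2: pointwise conditions.* Varying $(a,c,\rho)$ alone shows that $(p_0,\mu,-\lambda)-e^0$ is a proximal normal to $\operatorname{epi}l$ at $(a,c,\rho)$.

When $\beta$ alone varies, $\|\Delta\Psi\|^2\le(1+k^2)\|\Delta\beta\|^2$. Replacing $\beta$ by a rational vector on an arbitrary event, and using the continuity of $g$, we obtain
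$$\gamma-e^1\in\partial_P\langle\mu,g\rangle(\beta)\quad\text{a.s.}\tag{20}$$

Now let $(y,w,r)$ alone vary, and only during a time interval $I$. Then $E|\Delta x_t|^2\le2|I|\,\|\Delta v\|^2+2\|\Delta\sigma\|^2$, so
$$\|\Delta\Psi\|^2\le6\big(\|\Delta y\|^2+\|\Delta\sigma\|^2\big)+6|I|\big(\|\Delta v\|^2+\|\Delta r\|^2\big).$$
Partition $[0,1]$ into intervals with $|I|\le\eta\Phi(X)/3$, and put $K:=\eta+3/\Phi(X)$. We claim that a.e., for all $(y',w',r')\in\operatorname{epi}L(t,\cdot,\cdot)$,
$$\begin{aligned}&\big\langle(q_t,p_t,Z_t,-\lambda)-e^2_t,\ \Delta(y,v,\sigma,r)\big\rangle\\&\qquad\le K\big(|\Delta y|^2+|\Delta\sigma|^2\big)+2\eta\big(|\Delta v|^2+|\Delta r|^2\big).\end{aligned}\tag{21}$$
By (H1), the epigraph has a sequence of progressive selections that is pointwise dense in it. If the claim fails, then one of these selections violates (21) on a progressive set of positive measure. We may take this set inside some $I\times\Omega$, with $\Delta(y,w,r)$ bounded on it. Switching to the selection on that set contradicts (19).

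*Step 3: bounds.* Let $(\zeta_1,\zeta_2)$ be a proximal normal to $\operatorname{epi}L(t,\cdot,\cdot)$, where $\zeta_1$ is the state component. Move the state by $s\zeta_1$, $s>0$, and use (H2) to remain in the epigraph. This gives $s|\zeta_1|^2-ks|\zeta_1||\zeta_2|\le O(s^2)$, whence $|\zeta_1|\le k|\zeta_2|$. Therefore (20) and (21) imply
$$|q|\le k(\lambda+|p|+|Z|)+(1+k)|e^2|,\qquad|\gamma|\le k|\mu|+|e^1|.$$
For a constant $k'$ depending only on $k$, it follows that
$$2|p||q|\le k'|p|^2+\tfrac12|Z|^2+\lambda^2+|e^2|^2 .$$
Itô's formula for $\exp(k't)|p_t|^2$ now yields
$$|p_t|^2+E\Big[\int_t^1|Z|^2ds\,\Big|\,\mathcal F_t\Big]\le C(\lambda^2+|\mu|^2)+C\,E\Big[|e^1|^2+\int_0^1|e^2|^2ds\,\Big|\,\mathcal F_t\Big],\tag{22}$$
where $C$ denotes constants depending only on $k$. In particular,
$$\|q\|^2+\|\gamma\|^2\le C(\lambda^2+|\mu|^2+\|e\|^2).$$
By (18), $\lambda+|\mu|$ is bounded away from zero as $\delta\to0$.

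*Step 4: the limit.* Choose $\delta_i\to0$, and attach the index $i$ to the objects above. Along a subsequence, $X^i\to\bar X$ and $e^i\to0$ almost everywhere, and $(\lambda^i,\mu^i,p^i_0)$ converges to some $(\lambda,\mu,a^*)$ with $(\lambda,\mu)\ne0$. Step 2 gives the following.

- The vector $(a^*,\mu,-\lambda)$ belongs to $N_{\operatorname{epi}l}(\bar x_0,Eg(\bar x_1),0)$.
- Almost surely, $-\operatorname{Ls}p^i_1\subseteq\partial\langle\mu,g\rangle(\bar x_1)$. Here we use the sum rule $\partial\langle\mu^i,g\rangle\subseteq\partial\langle\mu,g\rangle+k|\mu^i-\mu|\bar B$ and the closed graph of $\partial\langle\mu,g\rangle$.
- Almost everywhere, each $(q,p,z)\in\operatorname{Ls}(q^i_t,p^i_t,Z^i_t)$ satisfies $(q,p,z,-\lambda)\in N_{\operatorname{epi}L(t,\cdot,\cdot)}(\bar x_t,\bar w_t,0)$.

By (22), $|p^i|^2$ is bounded by a constant plus a sequence tending to zero in $L^1$. It is therefore uniformly integrable, and $(q^i,Z^i)$ is bounded in $\mathbb L^2$. Let $p$ be the adjoint process given by Proposition 2.1. If $\lambda>0$, divide $(\lambda,\mu,p)$ by $\lambda$; this divides both $\Gamma$ and the covariances by $\lambda^2$. We obtain (a) and (b).

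For (c) we argue before this normalization. Fix $(t,\omega)$ outside a null set, and take $(v,\bar\sigma_t,r)\in\operatorname{epi}L(t,\bar x_t,\cdot)$. By (H2) it is the limit of points of $\operatorname{epi}L(t,y^i_t,\cdot)$. Use these points in (21), with $y'=y^i_t$. Then $\Delta y=0$. Also $\Delta\sigma=0$, because both diffusion components equal $D(t,y^i_t)$. Since $\eta_i\to0$, every cluster point $p'$ of $\{p^i_t\}$ satisfies $\langle p',v-\bar v_t\rangle\le\lambda r$. By Proposition 2.1, $p_t$ is a.e. such a cluster point. □

**Proof of Corollary 3.2.** Let $p$ be the process just constructed, and let a hat denote integration against $Q_\omega$, that is, conditional expectation given $\mathcal F$. The increments of $W$ after time $t$ are independent of $\mathcal G_t$. Hence $\hat p$, $\hat q$ and $\hat Z$ have $(\mathcal F_t)$-progressive versions, and $\hat p_0=Ep_0$.

The constants and the stochastic integrals against $W$ span $L^2(\Omega)$. Testing against them shows that $\hat N=0$ and that the conditional expectation of $\int Z\,dW$ is $\int\hat Z\,dW$. So $d\hat p=\hat q\,dt+\hat Z\,dW$.

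By (a) and (b), the vectors $-p_1$ and $(q_t,p_t,Z_t)$ lie in the convex sets named in the statement. These sets do not depend on $\omega'$, so they also contain the averages.

Under the additional hypothesis, (b) shows that $p_t$ does not depend on $\omega'$, a.e. By right continuity, $p=\hat p$ on $[0,1)$. Uniqueness of the decomposition (7) gives $q=\hat q$, $Z=\hat Z$ and $\Gamma=0$ a.e. Now (b) reduces to (6). □

**Proof of Theorem 3.3.** We use the following case of the dualization theorem ([19]; [3, Corollary 3.5]). Let $\Lambda(x,w)$ be lower semi-continuous, convex in $w$ and finite at the point considered, and let $\Lambda^*$ be its conjugate in $w$. If $x\mapsto\operatorname{epi}\Lambda(x,\cdot)$ is Lipschitz for the Hausdorff distance, then for every $\pi$,
$$\operatorname{co}\{q:(q,\pi)\in\partial\Lambda(x,w)\}=\operatorname{co}\{q:(-q,w)\in\partial\Lambda^*(x,\pi)\}.$$
The Lipschitz property implies the epi-continuity and local epi-Lipschitz hypotheses of those papers. The dimensions of $x$ and $w$ can be made equal by adding dummy state variables.

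Take $\Lambda=L(t,\cdot,\cdot)$ and $\pi=(p,z)$, with $z$ arbitrary. We find that the two sets in Theorem 3.3 have the same hull $\operatorname{co}_0$. By (10), they have the same hull $\operatorname{co}_\Gamma$. For the last assertion, note that $\partial^0L=\partial L$ when $L$ is an indicator function. □

**Proof of Theorem 3.4.** Let $u^0:=\bar u$, and let $u^1,u^2,\dots$ be a dense sequence in $U$. Adjoin a scalar state $x^0$ with velocities $(v^0,\sigma^0)$. Set $L:=f(t,x,u^j_t)$ if
$$v^0=j\in\{0,1,2,\dots\},\qquad\sigma^0=0,\qquad v=b(t,x,u^j_t),\qquad\sigma=D(t,x),$$
and $L:=+\infty$ otherwise. The variable $v^0$ separates the branches, so (H1) and (H2) hold. Each admissible process arises from the control $t\mapsto u_t^{j}$, $j=v^0_t$, and has the same cost. Hence $(\bar x,0)$ is a minimizer, and Theorem 3.1 applies, including (c).

The data do not depend on $x^0$. The corresponding component of the adjoint process is thus a martingale with terminal value zero, and it vanishes. We discard it. Condition (c), together with continuity in $u$, gives (15).

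Near the reference point, $\operatorname{epi}L$ consists of the branch $j=0$ alone. A proximal normal $(q',p',z',-\lambda')$ to this branch, at a point over $x'$, satisfies
$$q'\in\partial_P\big(\lambda'f(t,\cdot,\bar u_t)-\langle p',b(t,\cdot,\bar u_t)\rangle-\langle z',D(t,\cdot)\rangle\big)(x'),$$
because $b$, $D$ and $f$ are Lipschitz. Pass to the limit, using the sum rule as in Step 4 above. Every $(q,p,z)\in\partial^\lambda L$ then satisfies
$$q\in\partial_x(-\mathcal H)(t,\bar x_t,\bar u_t,p,z)\subseteq-\operatorname{co}\partial_x\mathcal H(t,\bar x_t,\bar u_t,p,z).$$
So (b) implies (14). □

The two examples use a common device. Let $\tau$ be a smooth decreasing function on $(0,1]$ with $\tau(0+)=+\infty$. Let $I_1(s)$ and $I_2(s)$ be the maximal subintervals of $(0,1]$ containing $s$ on which $\cos\tau$ and $\sin\tau$, respectively, do not vanish. Consider
$$F(s)=s\,\big(\chi_1\cos\tau(s),\ \chi_2\sin\tau(s)\big),\tag{23}$$
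where $\chi_j$ has modulus one and is constant on each interval $I_j$. Each $\chi_j$ changes only where its coefficient vanishes. So $F$ is continuous and piecewise smooth, with
$$|F(s)|=s,\qquad|F'(s)|^2=1+(s\tau'(s))^2 .$$
We extend $F$ by $0$ for $s\le0$ and by $F(1)$ for $s\ge1$.

**Proof of Theorem 3.5.** *The problem.* Let $\zeta$ be a standard normal variable. For $\varepsilon\in(0,1)$ and $R>0$ put
$$G(y,s):=\max_{|\pi|\le R}\big(\pi y-\tfrac12\pi^2s\big),\qquad c:=E\,G(\sqrt{1-\varepsilon}\,\zeta,1).$$
As $R\to\infty$, $c$ increases to $(1-\varepsilon)/2$. Since $\theta<1$, we can fix $\varepsilon$ and $R$ so that
$$c>\tfrac12(1+\varepsilon^2)\,\theta.\tag{24}$$
Let $\varrho$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Define $F(t,s)\in\mathbb R^2$ by (23), with
$$\tau(s)=\varepsilon\log(1/s),\qquad\chi_j=\varrho(m_jt),$$
where $m_j$ is the least integer not less than $1/(\varepsilon\inf I_j(s))$. Then $F(t,\cdot)$ is Lipschitz with constant $\sqrt{1+\varepsilon^2}$.

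The state is $(s,h,y)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and the dynamics are
$$ds=0,\qquad dh=u\,dt,\quad u\in[-1,1]^2,\qquad dy=\langle h+F(t,s),dW\rangle .$$
Initially $s\in[0,1]$, $h=0$ and $y=0$. The terminal cost is $g:=G(y,s)-cs$.

*The zero process is a minimizer.* Its cost is zero, and every process with $s=0$ has nonnegative cost. Let $s>0$. Each component $h_j$ is $1$-Lipschitz in $t$. Pairing the two halves of each period gives
$$\Big|\int_0^1h_j(t)\,\varrho(m_jt)\,dt\Big|\le\frac1{4m_j}\le\frac{\varepsilon s}4 .$$
It follows that
$$\langle y\rangle_1=\int_0^1|h+F|^2dt\ge s^2+2\int_0^1\langle h,F\rangle dt\ge(1-\varepsilon)s^2 .$$
Let $T\le1$ be the first time at which $\langle y\rangle$ equals $(1-\varepsilon)s^2$. Then $y_T$ has the law of $s\sqrt{1-\varepsilon}\,\zeta$. The function $G$ is convex and positively homogeneous. Optional stopping and Jensen's inequality give $EG(y_1,s)\ge EG(y_T,s)=cs$, so the cost is nonnegative.

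*There is no adjoint process.* Superscripts denote components of vectors and rows of matrices. Take a proximal subgradient $(q,p,z)$ of $L$ at a point where $u$ is interior to the square. Varying $u$, $h$, $y$ and $s$ in turn gives
$$p^h=0,\qquad q^h=-z^y,\qquad q^y=0,\qquad|q^s|\le\sqrt{1+\varepsilon^2}\,|z^y|.$$
These relations persist for limiting subgradients. By Theorem 3.3 and the Cauchy–Schwarz inequality, either form of (i) implies that, a.e.,
$$p^h_t=0,\qquad q^h_t=-Z^y_t,\qquad q^y_t=0,\qquad|q^s_t|^2\le(1+\varepsilon^2)\big(|Z^y_t|^2+\theta\,\Gamma^{yy}_t\big).\tag{25}$$
In this problem
$$H=|p^{h_1}|+|p^{h_2}|+\langle z^y,h+F\rangle,\qquad\mathcal H=\langle p^h,u\rangle+\langle z^y,h+F\rangle,$$
and $\bar u=0$. So (ii) and (iii) also imply (25), even with $\theta=0$.

Suppose that (17) and (25) hold. By right continuity, $p^h$ vanishes on $[0,1)$. So does its drift, and hence $Z^y=0$. Thus $p^y=p^y_0+N^y$, and
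$$E\int_0^1\Gamma^{yy}_t\,dt\le E(p^y_1)^2 .$$
The subdifferential of the convex function $g$ at the origin is the convex hull of the points $(-c-\frac12\pi^2,\,0,\,\pi)$, $|\pi|\le R$. Therefore (17) gives $p^s_1\ge c+\frac12(p^y_1)^2$ and $Ep^s_0\le0$. We deduce that
$$c+\tfrac12E(p^y_1)^2\le E\int_0^1q^s_t\,dt\le E\int_0^1\sqrt{(1+\varepsilon^2)\,\theta\,\Gamma^{yy}_t}\,dt\le\tfrac12(1+\varepsilon^2)\theta+\tfrac12E(p^y_1)^2 .$$
This contradicts (24). □

**Proof of Theorem 3.6.** *The problem.* Identify $\mathbb R^4$ with $\mathbb C^2$. Define $F(s,m)\in\mathbb C^2$, for $m\in\mathbb R$, by (23), with
$$\tau(s)=\sqrt{1+\log(1/s)},\qquad\chi_j=\exp(\mathrm i\,m/s_j),\qquad s_j:=\sup I_j(s).$$
Where $I_j(s)$ is undefined, put $s_j:=s$. Since $s\le s_j$, we have $|\partial_mF|\le1$. Also $|\partial_sF|^2=1+1/(4\tau^2)$ for almost all $s\in(0,1)$. Hence $F$ is globally Lipschitz, and its local Lipschitz constant in $s$ tends to $1$ as $s\downarrow0$.

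From $0\le\tau(s)-\tau(s_j)\le\pi$ we get $s_j\le s\exp(2\pi\tau(s))$. So there is a constant $K$ such that $2s_j^2\le Ks^{3/2}$ on $(0,1]$.

The state is $(s,m,y)\in\mathbb R\times\mathbb R\times\mathbb C^2$, and $U$ is the closed unit ball of $\mathbb C^2$. The dynamics are $ds=0$ and
$$\begin{aligned}dm&=dW,&dy&=u\,dt&&\text{for }t<\tfrac12,\\dm&=0,&dy&=2F(s,m)\,dt&&\text{for }t\ge\tfrac12 .\end{aligned}$$
Initially $s\in[0,1]$, $m=0$ and $y=0$. The terminal cost is
$$g:=|y|-s+K\min\{|s|,1\}^{3/2}.$$

*The choice $s=0$, $u=0$ is a minimizer.* Its cost is zero, and every process with $s=0$ has nonnegative cost. For $s>0$, consider the unit vector $\xi:=F(s,W_{1/2})/s$, and put $s_*:=\max\{s_1,s_2\}$. The Gaussian characteristic function gives
$$|E[\xi\mid\mathcal F_t]|\le\exp\Big(-\frac{1/2-t}{2s_*^2}\Big),\qquad t\le\tfrac12 .$$
Since $y_1=\int_0^{1/2}u\,dt+s\xi$, we obtain
$$E|y_1|\ge E\langle y_1,\xi\rangle=s+E\int_0^{1/2}\langle u_t,E[\xi\mid\mathcal F_t]\rangle\,dt\ge s-2s_*^2\ge s-Ks^{3/2}.$$
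So the cost is nonnegative.

*The adjoint process jumps.* Here $H=|p^y|+z^m$ for $t<\frac12$, and $H=2\langle p^y,F(s,m)\rangle$ for $t\ge\frac12$. Arguing as for (25), we see that each of the listed conditions implies that $q^y=0$ and, a.e.,
$$p^y_t=0,\ \ q^s_t=0\quad(t<\tfrac12),\qquad\qquad|q^s_t|\le2|p^y_t|\quad(t>\tfrac12).$$
By (17), $Ep^s_0\le0$, $p^s_1=1$ and $|p^y_1|\le1$. As $p^y$ is a martingale, $|p^y_t|\le1$ for all $t$. Hence
$$1\le E\int_0^1q^s_t\,dt\le2E\int_{1/2}^1|p^y_t|\,dt\le1 .$$
Equality forces $|p^y_t|=1$ a.e. for $t>\frac12$. Since $p$ is càdlàg, we conclude that $p^y_{1/2-}=0$ and $|p^y_{1/2}|=1$ almost surely. □

**Remark 4.1.** The free initial value of $s$ is inessential in both examples. Start instead from the origin at time $-1$, and on $[-1,0]$ let $ds=u_0\,dt$ with $u_0\in[0,1]$, the other states being frozen. The cost estimates then hold conditionally on the past at time $0$. On $[-1,0]$, each of the conditions considered gives $q^s=0$ and $p^s\le0$, so again $Ep^s_0\le0$.
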